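# Joint Interventions Are Nearly as Easy as Pairs: Near-Minimax Regret for Linear Causal Bayesian Optimization on Subset-Closed Menus

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal Bayesian optimization decides which variables of a system to fix, and at what values, in order to optimize a target. For linear Gaussian models, Javidian (2026) showed how interventions can share information through common causal parameters. That regret bound requires a known graph and identifiable effects, and it is linear in the horizon $T$ unless observational data keep arriving. We determine how far it can be improved when the menu of intervention sets is closed under subsets, as size-capped menus are. Suppose that an experiment sets at most $k$ variables to values in $[-1,1]$ and reveals only a noisy value of the target. Suppose also that interventional means are bounded by $1$ for the target and by $B\ge2$ for the manipulable variables. Let $d$ be the number of singletons and pairs in the menu. For $T\ge d$, the minimax regret is $\sqrt{dT}$, up to one logarithm and a polynomial in $k$ and $B$. The upper bound needs no graph, identifiability or observational data, although our algorithm is not computationally efficient. The lower bound holds for every such menu, even with a known causal order and no confounding. Two examples show that neither closure nor polynomial dependence on $B$ can be dropped.

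## I. Introduction

Bayesian optimization searches for a good input using few expensive evaluations. Causal Bayesian optimization (CBO) [2] also chooses which variables to treat as inputs. The other variables respond through their own mechanisms, so every intervention set has its own response function.

There can be very many such functions. If any $k$ of $m$ variables may be fixed, treating the choices separately gives regret of order $\sqrt{2^k\binom mkT}$, even with two values per variable. In a linear causal model all responses depend on only $O(m^2)$ parameters. They are polynomials of degree up to $k$ in those parameters, however, so linear bandit theory does not give a bound in terms of the parameter count.

Javidian [1] linearizes the responses at an estimate computed from $N$ observational samples. The resulting kernel has rank at most the number $D$ of shared parameters. For fixed $N$, the regret bound within the menu has the form
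$$\sqrt{T\beta_TD\log T}+T\sqrt{D/N},$$
where $\beta_T$ is a confidence parameter. This leaves open whether experiments on the target alone can give square-root regret at a price set by the number of parameters.

We show that they can on subset-closed menus with bounded means, and we find the optimal dependence on the number of parameters. Such menus include the size-capped families in the ECOLI70 study of [1]. They also include the family of minimal intervention sets [3], one of the two standard choices named there.

With $d$, $k$ and $B$ as in the abstract, the contributions are these.

1. We prove a transfer inequality with no linearization remainder. Its linear coordinates can be estimated, almost without bias, at small regret (Theorem 1 and Lemma 6).
2. For acyclic linear models with bounded means and any subset-closed menu, we give an algorithm with regret $(2kB)^{O(1)}\sqrt{dT}\log(edT)$ (Theorem 2).
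3. For every such menu and $T\ge d$, we prove a lower bound of $\sqrt{dT/k}/42$, even given $T/d$ observational samples (Theorem 3 and Corollary 1). For all sets of size at most $k$, with $k\ge2$, the rate is thus $m\sqrt T$ up to the stated factors.
4. We show that both assumptions matter. In particular, pruning a menu without changing its optimal value can raise the regret from $\tilde O(\sqrt T)$ to $\tilde\Omega(T^{2/3})$ (Examples 1 and 2).

## II. Related Work

**Causal Bayesian optimization.** CBO was introduced in [2], and multi-task models of intervention effects appear in [4]. Model-based CBO [5] has regret guarantees when the graph is known and intermediate variables are observed. The closest work is [1], whose linear model and target-only feedback we adopt.

**Causal bandits.** The square-root bounds for linear structural models in [6, 7] concern soft interventions and use observations of all nodes. Feng, Xiong and Chen [8] treat hard interventions with an unknown graph, also observing the other nodes. They obtain $\tilde O(\sqrt T)$ regret under a gap condition on the edge weights, and $\tilde O(T^{2/3})$ without it. Malek, Aglietti and Chiappa [9] observe only the outcome. They intervene on all variables at once and assume an additive outcome, which makes their problem a linear bandit. That reduction is unavailable under a size cap.

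**Tools.** The linear relations between total effects and experimental effects in Lemmas 1 and 2 are known [10; 11, Eqs. (2) and (7)]. Phased optimal design is standard [12, Chs. 21–22], and combining it with a robust mean for each target functional follows [13]. Multiplying independent samples to obtain an unbiased gradient is the double-sampling device of [14]. We need it because a uniform approximation error can be amplified by $\sqrt d$ when extrapolating from a design [15]. Costly information is a familiar source of $T^{2/3}$ rates, for example in sparse linear bandits [16].

**Position of this work.** We know of no earlier square-root regret bound, polynomial in both $m$ and $k$, for size-capped hard interventions with target-only feedback and no observational data. The new ingredient is a pivoted elimination in which the regret of each experiment is matched to the precision required from it.

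## III. Transfer on Subset-Closed Menus

### A. Motivation and departure from graph-coupled CBO

To learn about a near-optimal intervention, we release some of its variables and watch the target. Releasing a variable with a small effect costs little regret. Releasing one with a large effect costs more, but it also amplifies the signal passing through that variable. These two effects balance if the variables are ordered as in Gaussian elimination with largest pivots first. The experiments then give a well-conditioned linear equation for the parameters. Unlike the expansion in [1], this equation is exact, but its coefficients are observed with noise.

### B. Setup

Let
$$V=W^\top V+\zeta,\qquad \zeta\sim\mathcal N(b,\Omega),$$
where $W$ is supported on a directed acyclic graph. The graph, $W$, $b$ and $\Omega$ are unknown. Confounding is allowed, and $b=0$ gives the model of [1]. The target is $Y=V_y$. The manipulable variables are indexed by $[m]$, with $y\notin[m]$, and there may be any number of other variables.

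The *menu* $\mathcal E$ is a known family of subsets that covers $[m]$. Put
$$k=\max_{S\in\mathcal E}|S|,\qquad d=\#\{S\in\mathcal E:1\le|S|\le2\},\qquad L=\log(edT).$$
A *query* is a pair $z=(S,x)$ with $S\in\mathcal E$ and $x\in[-1,1]^S$. Its response is $f(z)=\mathbb E[Y\mid do(V_S=x)]$, and its gap is $\Delta(z)=\max f-f(z)$. It is a *vertex query* if $x\in\{\pm1\}^S$. Since $f$ is affine in $x$, some vertex query is optimal.

In round $t$ the learner chooses $z_t$ and sees only $f(z_t)+\xi_t$, with independent $\xi_t\sim\mathcal N(0,1)$. The regret is
$$R_T=\mathbb E\sum_{t=1}^T\Delta(z_t).$$
Comparing with a larger class of interventions adds the exploration-set term $T\epsilon_{\mathcal E}$ of [1].

### C. Assumptions

**Assumption 1 (Subset closure).** If $S\in\mathcal E$ and $J\subseteq S$, then $J\in\mathcal E$.

**Role of Assumption 1.** It lets the learner release any of the variables in an intervention. A set is a minimal intervention set when each member has a directed path to $Y$ avoiding the other members [3]. This property passes to subsets.

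**Assumption 2 (Bounded means).** For a known $B\ge2$, every query satisfies $|f(S,x)|\le1$ and $|\mathbb E[V_j\mid do(V_S=x)]|\le B$ for all $j\in[m]$.

**Role of Assumption 2.** It puts the range over which a variable can be set on a common scale with the range over which its mean moves. The mean of $V_j$ is the derivative of the response in the weight of an edge $j\to y$, so this is a counterpart of the bounded Jacobians in [1]. We impose no separate condition on depth, degrees or edge weights.

**Convention.** Let $\kappa=2kB$. We write $a\lesssim a'$ if every entry of $a$ has absolute value at most $\kappa^Ca'$, for an absolute constant $C$. Sums of $\kappa^{O(1)}$ terms and a fixed number of products preserve such bounds. We never multiply these bounds along a sequence whose length depends on $k$. The largest absolute entry of an array is denoted by $\|\cdot\|_{\max}$.

Both assumptions are in force throughout Sections III and IV.

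### D. Interventional means and elimination

Let $A=(I-W)^{-1}$ be the matrix of total effects, and let $\mu=\mathbb EV$. The vector $\theta\in\mathbb R^{2d+1}$ collects $\mu_y$, the numbers $\mu_i,A_{iy}$ for $i\in[m]$, and the numbers $A_{ij},A_{ji}$ for pairs $\{i,j\}\in\mathcal E$.

**Lemma 1 (Responses).** For $J\in\mathcal E$,
$$f(J,x)=\mu_y+(x-\mu_J)^\top\tau^J,\qquad \tau^J=A_{JJ}^{-1}A_{Jy}.$$
The matrix $A_{JJ}^{-1}$ has unit diagonal. Its entries, and those of $\theta$, are at most $B+1$ in absolute value.

*Proof.* In a topological order, $A_{JJ}$ is unit triangular. The interventional mean vector $\nu$ satisfies $\nu=W^\top\nu+b+u$ for some $u$ supported on $J$. Hence $\nu=\mu+A^\top u$. The condition $\nu_J=x$ gives $u_J=A_{JJ}^{-\top}(x-\mu_J)$, and the formula follows.

Fixing $V_j$ does not affect its parents. For $j\in J$ we therefore have
$$u_j=x_j-\mathbb E[V_j\mid do(V_{J\setminus j}=x_{J\setminus j})].$$
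This affine function of $x$ is bounded by $B+1$ on the cube, and so are its coefficients. Finally, the entries of $\theta$ are values or slopes of bounded means under empty and singleton interventions. ∎

Let $\Theta$ be the set of vectors $\theta$ of all models satisfying Assumption 2, over all acyclic graphs. We identify a model with its vector, write $f_\theta$ for its response, and denote the true model by $\theta^*$.

Fix a vertex query $z=(S,x)$. For any model define
$$M=\begin{pmatrix}A_{SS}&A_{Sy}\\ (x-\mu_S)^\top&-\mu_y\end{pmatrix},$$
with rows indexed by $S\cup\{0\}$ and columns by $S\cup\{y\}$. By Assumption 1, $M$ is an affine function of $\theta$.

For $J\subseteq S$, let $g_J$ equal $-\tau^J$ on $J$, zero on $S\setminus J$, and $1$ at $y$. Put
$$o_J=Mg_J,\qquad r_J=\max_{i\in S}|o_J(i)|,\qquad \Pi_Jv=v-M_{\cdot J}A_{JJ}^{-1}v_J,$$
where an empty maximum is zero. Thus $\Pi_J$ projects onto $\{v:v_J=0\}$ along the span of the columns of $M$ indexed by $J$. Lemma 1 gives $M,\Pi_J\lesssim1$.

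**Lemma 2 (Elimination).** Let $J\subseteq J'\subseteq S$.

(a) The vector $o_J$ vanishes on $J$. Also, $o_J(0)=-f(J,x_J)$, and $o_J(i)=\tau_i^{J\cup i}$ for $i\in S\setminus J$.

(b) If $g$ is supported on $J'\cup\{y\}$ and $g_y=1$, then $\Pi_{J'}Mg=o_{J'}$. In particular, $\Pi_{J'}o_J=o_{J'}$.

(c) We have $g_{J'}-g_J\lesssim r_J$ and $o_{J'}-o_J\lesssim r_J$.

*Proof.* The first two claims of (a) restate Lemma 1. Extending $\tau^J$ by zeros gives
$$\tau^{J'}-\tau^J=A_{J'J'}^{-1}(o_J)_{J'}.$$
This proves (c). With $J'=J\cup i$, the unit diagonal gives the last claim of (a). For (b), note that $\Pi_{J'}$ annihilates $M(g-g_{J'})$ and fixes $o_{J'}$. ∎

So $r_J$ controls the cost of releasing all variables outside $J$ at once.

### E. Probes and their cost

The algorithm works in phases. Each has an accuracy $0<\epsilon\le4$ and a current model $\bar\theta\in\Theta$. We call $(\epsilon,\bar\theta)$ *calibrated* if every vertex query satisfies
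$$|f_{\bar\theta}(z)-f(z)|\le\tfrac14\sqrt{\epsilon(\epsilon+\Delta(z))}.\tag{1}$$
Assume this for the rest of Section III.

Define the known weights $w(z)=\epsilon+\max f_{\bar\theta}-f_{\bar\theta}(z)$. The right side of (1) is at most $(\epsilon+\Delta(z))/4$. Hence $|\max f_{\bar\theta}-\max f|\le\epsilon/4$, and
$$\tfrac12(\epsilon+\Delta(z))\le w(z)\le\tfrac32(\epsilon+\Delta(z)).\tag{2}$$
Both $\bar\theta$ and $\theta^*$ therefore lie in the known set
$$\Theta_\epsilon=\{\theta\in\Theta:\ |f_\theta(z)-f_{\bar\theta}(z)|\le\sqrt{\epsilon w(z)}\text{ for all vertex queries }z\}.$$

A *chain* for $z=(S,x)$ is a sequence of $n\ge0$ distinct elements of $S$. We relabel them $1,\dots,n$. This need not be a topological order. Write $g_l,o_l,r_l,\Pi_l$ for the objects attached to $J=[l]$, where $0\le l\le n$. Keep only the columns $[n]\cup\{y\}$ of $M$ and the corresponding coordinates of $g_l$. Define
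$$\Gamma=(g_0,\dots,g_n),\qquad O=(o_0,\dots,o_n),\qquad c=w(z),\qquad c_l=c+r_l^{\bar\theta}.$$
Superscripts indicate the model. The matrix $\Gamma$ is square, $M\Gamma=O$, and $\epsilon\le c\le c_l$.

The *probes* of the chain are the queries $(J,x')$ such that

- $J=[l]$ or $J=[l]\cup\{i\}$, with $0\le l\le n$ and $i\in S$;
- $x'$ is $x_J$ with at most one sign flipped.

There are at most $(k+1)^3$ probes. By Lemma 2(a), each nonconstant entry of $O$ or $\Gamma$ is, up to a known sign, a probe response or half the difference of two probe responses.

A *batch* plays each probe $q$ exactly $\lceil1/(\epsilon w(q))\rceil$ times. Substituting the sample means gives unbiased estimates $\hat O,\hat\Gamma$ of $O^*,\Gamma^*$.

**Lemma 3 (Probe costs).** For every chain the following hold.

(a) For $\theta\in\Theta_\epsilon$, we have $c_l\lesssim c+r_l^\theta\lesssim c_l$. Also, $c_{l'}\lesssim c_l$ whenever $l\le l'$.

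(b) The differences $\delta O,\delta\Gamma$ between any two models in $\Theta_\epsilon$ satisfy
$$\delta O_{il}\lesssim\sqrt{\epsilon c_l},\qquad \delta\Gamma_{jl}\lesssim\sqrt{\epsilon c_{j-1}}\quad(j\in[n]),\qquad \delta\Gamma_{yl}=0.\tag{3}$$

(c) The errors of a batch satisfy (3) in $L^2$. The regret of a batch is $\lesssim1/\epsilon$.

*Proof.* Put $c_l^*=c+r_l^*$. The entries of $o_l$ use the probe on $[l]$ and the probes on $[l]\cup\{i\}$ with either sign at $i$. By Lemma 2(a,c), their true responses differ from $f(z)$ by $\lesssim r_l^*$. By (2), their weights are $\lesssim c_l^*$.

The entry $\Gamma_{jl}$ vanishes for $j>l$. For $j\le l$ it uses the probes on $[l]$ with either sign at $j$. Lemma 2(c) gives
$$g_l^*(j)=g_l^*(j)-g_{j-1}^*(j)\lesssim r_{j-1}^*,\qquad r_l^*\lesssim r_{j-1}^*.$$
These probes therefore have weights $\lesssim c_{j-1}^*$.

Two models in $\Theta_\epsilon$ differ at a probe $q$ by at most $2\sqrt{\epsilon w(q)}$. A sample mean has standard deviation at most $\sqrt{\epsilon w(q)}$. This proves (3) in both senses, with $c_l^*$ in place of $c_l$.

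In particular, $|r_l^\theta-r_l^*|\lesssim\sqrt{\epsilon c_l^*}$. The AM–GM inequality and $\epsilon\le c$ give
$$|r_l^\theta-r_l^*|\le c_l^*/2+\kappa^{O(1)}c.$$
Hence $c_l^*\lesssim c+r_l^\theta\lesssim c_l^*$ for every $\theta\in\Theta_\epsilon$, including $\bar\theta$. This proves (3) as stated and the first part of (a). The second part follows from one application of Lemma 2(c).

Finally, $\Delta(q)\le\min\{2w(q),2\}$, so each probe costs at most $2/\epsilon+2$. ∎

### F. Cross-intervention transfer

The *pivots* of a chain are $p_j=o_{j-1}(j)$. Fix $\gamma=\kappa^{-C_1}$, where the absolute constant $C_1$ is chosen in Lemma 8. A chain is *good* for a model if
$$|p_j|\ge\gamma\sqrt{\epsilon/c}\;c_{j-1}\qquad(1\le j\le n).\tag{4}$$
The exponents hidden in the rest of Section III may depend on $C_1$. Those in Lemmas 2 and 3 do not. Put
$$Q=\operatorname{diag}\big(\sqrt{c_n/c_l}\big)_{l=0}^n,$$
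so that $Q\lesssim1$.

**Lemma 4 (Pivot identities).** Suppose the chain is good for a model. In that model,
$$\Pi_{j-1}-\Pi_j=\frac{o_{j-1}-o_j}{p_j}\,e_j^\top\Pi_{j-1}.\tag{5}$$
Moreover, $\Gamma$ is invertible, and $Q^{-1}\Gamma^{-1}\delta\Gamma\,Q\lesssim1$ whenever $\delta\Gamma$ satisfies (3). The same implication holds in $L^2$.

*Proof.* The vector $(o_{j-1}-o_j)/p_j$ lies in the span of the first $j$ columns of $M$. It vanishes on $[j-1]$ and equals $1$ at $j$. Subtract $(\Pi_{j-1}v)_j$ times this vector from $\Pi_{j-1}v$. The result vanishes on $[j]$ and differs from $v$ by an element of that span. It is therefore $\Pi_jv$, which proves (5).

Now let $v\in\mathbb R^{[n]\cup\{y\}}$ have $v_y=0$, so that $\Pi_nMv=0$. Sum (5) over $j$ and apply it to $Mv$. Since $M$ is injective on $\{v_y=0\}$, we obtain
$$v=\sum_{j=1}^n\alpha_j(g_{j-1}-g_j),\qquad \alpha_j=\frac{e_j^\top\Pi_{j-1}Mv}{p_j}.$$
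Together with $g_0=e_y$, this shows that $\Gamma$ is invertible.

Take $v$ to be a column of $\delta\Gamma$. The first $j-1$ columns of $\Pi_{j-1}M$ vanish, so $\alpha_j$ involves only the $v_i$ with $i\ge j$. By (3), (4) and Lemma 3(a),
$$\alpha_j\lesssim\frac{\sqrt{\epsilon c_{j-1}}}{|p_j|}\lesssim\sqrt{c/c_{j-1}}.$$
With $\alpha_0=\alpha_{n+1}=0$, we get $(\Gamma^{-1}v)_l=\alpha_{l+1}-\alpha_l\lesssim\sqrt{c/c_l}$. Thus $Q^{-1}\Gamma^{-1}v\lesssim\sqrt{c/c_n}\le1$. These bounds use only the triangle inequality, so they also hold in $L^2$. ∎

Choose a reference model $\theta^\circ\in\Theta_\epsilon$ for which the chain is good. Let $P$ be the matrix obtained by stacking the blocks $c_l^{-1/2}\Pi_l^\circ$ for $0\le l\le n$. Define
$$\begin{aligned}
X(\theta)&=P(M^\theta-M^\circ)\Gamma^\circ Q,\\
H(\theta)&=Q^{-1}(\Gamma^\circ)^{-1}\Gamma^\theta Q,\\
Z(\theta)&=P(O^\theta-M^\circ\Gamma^\theta)Q.
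\end{aligned}$$
The matrix $X(\theta)$ is a known linear function of $\theta-\theta^\circ$. The matrices $H$ and $Z$ are known affine functions of the probe responses, so a batch gives unbiased estimates $\hat H,\hat Z$ of their true values. Since $M\Gamma=O$, the three are related by the exact equation
$$X(\theta)H(\theta)=Z(\theta).\tag{6}$$

**Lemma 5 (Conditioning).** For $\theta\in\Theta_\epsilon$, we have $H(\theta)\lesssim1$ and $Z(\theta)\lesssim\sqrt\epsilon$. The same bounds hold for $\hat H$ and $\hat Z$ in $L^2$. If the chain is also good for $\theta$, then $H(\theta)^{-1}\lesssim1$.

*Proof.* Let $\delta O$ and $\delta\Gamma$ be the differences from the reference. They satisfy (3). The claims about $H$ follow from Lemma 4 and
$$H=I+Q^{-1}(\Gamma^\circ)^{-1}\delta\Gamma\,Q,\qquad H^{-1}=I-Q^{-1}(\Gamma^\theta)^{-1}\delta\Gamma\,Q.$$

Next, $Z=P\,\delta O\,Q-PM^\circ\delta\Gamma\,Q$. In the first term, $P\lesssim c_n^{-1/2}$ and $\delta O\,Q\lesssim\sqrt{\epsilon c_n}$. In the second, the first $l$ columns of $\Pi_l^\circ M^\circ$ vanish. By (3) and Lemma 3(a), this gives $\Pi_l^\circ M^\circ\delta\Gamma\lesssim\sqrt{\epsilon c_l}$. Both terms are therefore $\lesssim\sqrt\epsilon$. The $L^2$ bounds follow in the same way from Lemma 3(b,c). ∎

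**Theorem 1 (Transfer without a remainder).** In a calibrated phase, suppose the chain is good for the reference $\theta^\circ\in\Theta_\epsilon$. Then all $\theta,\theta'\in\Theta_\epsilon$ satisfy
$$o_n^{\theta'}-o_n^\theta\lesssim\sqrt{c_n}\;\|X(\theta')-X(\theta)\|_{\max}.$$

*Proof.* Use primes for $\theta'$ and no superscript for $\theta$. Let $\chi=\|X'-X\|_{\max}$ and $v=(M'-M)g_n$.

Lemma 2(b) gives $\Pi_n'M'g_n=o_n'$. Also $\Pi_n'o_n=o_n$, because $o_n$ vanishes on $[n]$. Hence
$$o_n'-o_n=\Pi_n'v.$$
Since $Qe_n=e_n$, we have $g_n=\Gamma^\circ QHe_n$, and so $Pv=(X'-X)He_n$. Lemma 5 gives
$$\Pi_l^\circ v\lesssim\sqrt{c_l}\,\chi\qquad(0\le l\le n).\tag{7}$$

Summing (5) in the reference model yields
$$\Pi_n'v=\Pi_n'\Pi_n^\circ v+\sum_{j=1}^n\frac{\Pi_n'(o_{j-1}^\circ-o_j^\circ)}{p_j^\circ}\,(\Pi_{j-1}^\circ v)_j.$$
By Lemma 2(b), $\Pi_n'(o_{j-1}'-o_j')=0$. Subtracting this from the $j$th numerator and using (3) bounds that numerator by $\lesssim\sqrt{\epsilon c_{j-1}}$. By (4), the fraction is $\lesssim\sqrt{c/c_{j-1}}$. By (7), each summand is $\lesssim\sqrt c\,\chi$, and the first term is $\lesssim\sqrt{c_n}\,\chi$. ∎

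### G. Estimating the shared coordinates

Solving (6) with noisy coefficients would introduce a bias, which extrapolation could amplify by $\sqrt d$. We first remove this bias at logarithmic cost.

**Lemma 6 (Debiasing).** Suppose the chain is good for $\theta^\circ$ and $\theta^*$. For $0<\beta\le1$, a fixed number $\lesssim\log(2/\beta)$ of batches yields $\hat X$ with
$$\|\mathbb E\hat X-X(\theta^*)\|_{\max}\le\beta\sqrt\epsilon,\qquad \mathbb E\|\hat X\|_F^2\lesssim\epsilon.$$

*Proof.* Write $X,H,Z$ for the true values. By (6) and Lemma 5, there is a known $\Lambda=\kappa^{O(1)}\ge1$ such that
$$\|H^{-1}\|_{\rm op}^2\le\Lambda,\quad \mathbb E\|\hat H\|_F^2\le\Lambda,\quad \|X\|_F^2\le\Lambda\epsilon,\quad \mathbb E\|\hat Z-X\hat H\|_F^2\le\Lambda\epsilon.$$
Set $\omega=1/(2\Lambda^3)$ and $X_0=0$. At each step, take $(\hat Z,\hat H)$ from one fresh batch and a second estimate $\tilde H$ from another. Update
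$$X_{s+1}=X_s+\omega(\hat Z-X_s\hat H)\tilde H^\top.$$

Let $D_s=X_s-X$. Independence gives $\mathbb E[D_{s+1}\mid D_s]=D_s(I-\omega HH^\top)$. The eigenvalues of $HH^\top$ lie in $[1/\Lambda,\Lambda]$, so
$$\|\mathbb ED_s\|_F\le(1-\omega/\Lambda)^s\sqrt{\Lambda\epsilon}.$$
For the second moment, expanding the square gives
$$\begin{aligned}
\mathbb E\big[\|D_{s+1}\|_F^2\mid D_s\big]
&\le(1-2\omega/\Lambda)\|D_s\|_F^2+2\omega^2\Lambda^2\big(\epsilon+\|D_s\|_F^2\big)\\
&=(1-\omega/\Lambda)\|D_s\|_F^2+(\omega/\Lambda)\epsilon.
\end{aligned}$$
Thus $\mathbb E\|D_s\|_F^2\le\Lambda\epsilon$ for all $s$. Return $X_s$ with $s=\lceil2\Lambda^4\log(2\sqrt\Lambda/\beta)\rceil$. ∎

**Lemma 7 (Pooling).** Let $\rho=\kappa^{-C_2}$ for an absolute constant $C_2\ge0$. Take any family of vertex queries, each with one chain that is good for $\theta^\circ$ and $\theta^*$. Using $\lesssim dL^2$ batches in total, we can estimate every entry of all their matrices $X_z(\theta^*)$ within $\rho\sqrt\epsilon$, with probability at least $1-T^{-2}$.

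*Proof.* Each entry has the form $\phi^\top(\theta^*-\theta^\circ)$ for a known $\phi\in\mathbb R^{2d+1}$. Let $\Phi$ be the set of these vectors. There are at most $(2m+1)^k$ vertex queries and $m\le d$, so $\log|\Phi|\lesssim L$.

The Kiefer–Wolfowitz theorem [12, Thm. 21.1], applied in the span of $\Phi$, gives a distribution $\pi$ on $\Phi$ with the following property. The matrix $\Sigma=\mathbb E_\pi\phi\phi^\top$ has range $\operatorname{span}\Phi$, and
$$\psi^\top\Sigma^+\psi\le\dim\operatorname{span}\Phi\le3d\qquad\text{for all }\psi\in\Phi.$$

Draw $\phi\sim\pi$. Apply Lemma 6, with $\beta=\rho/(2\sqrt{3d})$, to a chain that has this entry. Call the estimated entry $\hat X_\phi$. For every $\psi\in\Phi$, consider the variable $\psi^\top\Sigma^+\phi\,\hat X_\phi$. Since $\mathbb E_\pi(\psi^\top\Sigma^+\phi)^2\le3d$, its mean is within $\rho\sqrt\epsilon/2$ of $\psi^\top(\theta^*-\theta^\circ)$, and its second moment is $\lesssim d\epsilon$.

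By Chebyshev's inequality, an average of $\kappa^{O(1)}d$ independent draws has error at most $\rho\sqrt\epsilon$ with probability at least $3/4$. By Hoeffding's inequality, the median of $O(\log(2|\Phi|T))$ such averages fails with probability at most $T^{-2}/|\Phi|$. The same draws serve every $\psi$. There are $\lesssim dL$ draws, and each uses $\lesssim L$ batches. ∎

## IV. Algorithm

### A. Pivoted elimination

Lemma 7 requires chains that are good for the unknown true model. We grow them one pivot at a time, using the estimates for length $n$ to certify pivot $n+1$. The parameters $\lambda$ and $\rho$ are fixed in Lemma 8.

**Algorithm 1.** Start with $\epsilon=4$ and $\bar\theta=0$. Repeat the following phase, stopping as soon as $T$ rounds have been played.

1. Compute $w$ and $\Theta_\epsilon$. Set $F=\Theta_\epsilon$ and $\theta^\circ=\bar\theta$. Declare every vertex query *open*, with an empty chain.
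2. While some query is open, perform one *stage*.
   - (a) Apply Lemma 7 to the open queries with reference $\theta^\circ$, obtaining estimates $\tilde X_z$.
   - (b) Delete from $F$ every $\theta$ such that $\|X_z(\theta)-\tilde X_z\|_{\max}>\rho\sqrt\epsilon$ for some open $z$.
   - (c) Choose a new reference $\theta^\circ\in F$.
   - (d) For each open $z=(S,x)$, let $n$ be the length of its chain. If $r_n^\circ<\lambda\sqrt{\epsilon w(z)}$, close $z$. Otherwise append an $i\in S$ that maximizes $|o_n^\circ(i)|$.
3. Set $\bar\theta=\theta^\circ$. Play a vertex maximizer of $f_{\bar\theta}$ for $\lceil dL^2/\epsilon^2\rceil$ rounds. Halve $\epsilon$.

Choices are made by a fixed rule. If a step is undefined, for example because $F$ is empty, play arbitrarily thereafter.

### B. Soundness and regret

A stage *succeeds* if all its estimates are within $\rho\sqrt\epsilon$ of their true values.

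**Lemma 8 (Soundness of a phase).** There are $\lambda,\gamma,\rho=\kappa^{-O(1)}$ with the following property. In a calibrated phase, as long as the earlier stages have succeeded, $\theta^*\in F$ and every open chain is good for every model in $F$. There are at most $k+1$ stages. If all succeed, the final reference is calibrated at accuracy $\epsilon/2$.

*Proof.* Empty chains are good, and a successful stage keeps $\theta^*$ in $F$. We argue by induction on the stage.

Consider an open query $z$ whose chain has length $n$, just after step 2(c). Apply Theorem 1 with the reference used in step 2(a). It gives
$$\|o_n^\theta-o_n^{\theta'}\|_{\max}\le\gamma\sqrt{\epsilon c_n}\qquad(\theta,\theta'\in F),\tag{8}$$
provided that $C_2$ is large enough in terms of $C_1$. The set $F$ only shrinks, so (8) persists for the rest of the phase.

Let $r$ be the value of $r_n$ in the new reference. Lemma 3(a) gives $c_n\lesssim c+r$. We will have $\gamma\le\lambda\le1$. Below, $C_0$ is an absolute constant that comes from Lemmas 2 and 3 only.

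*Case 1: $r\ge\lambda\sqrt{\epsilon c}$.* Since $\sqrt{\epsilon/c}\,(c+r)\le\sqrt{\epsilon c}+r\le2r/\lambda$, we have
$$\sqrt{\epsilon c_n}\le\sqrt{\epsilon/c}\;c_n\le\kappa^{C_0}r/\lambda.$$
If $2\gamma\le\lambda\kappa^{-C_0}$, the new pivot has absolute value $r\ge2\gamma\sqrt{\epsilon/c}\,c_n$ in the new reference. By (8), it satisfies (4) in every model of $F$.

*Case 2: $r<\lambda\sqrt{\epsilon c}$.* Now $c_n\lesssim c$, and (8) gives $r_n^\theta\lesssim\lambda\sqrt{\epsilon c}$ throughout $F$. Lemma 2(a,c) gives $f_\theta(z)+o_n^\theta(0)\lesssim r_n^\theta$. Applying (8) to coordinate $0$ yields
$$|f_\theta(z)-f(z)|\le\kappa^{C_0}\lambda\sqrt{\epsilon c}\qquad(\theta\in F).$$

Take $\lambda=\kappa^{-C_0-2}$ and $\gamma=\kappa^{-2C_0-3}$, and then choose $\rho$ so that (8) holds. This order of choices is not circular. As $\kappa\ge4$, the condition in Case 1 is met. By (2), the error in Case 2 is at most
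$$\tfrac1{16}\sqrt{\epsilon c}\le\tfrac18\sqrt{\epsilon(\epsilon+\Delta(z))}\le\tfrac14\sqrt{\tfrac\epsilon2\left(\tfrac\epsilon2+\Delta(z)\right)}.$$
A chain that exhausts $S$ has $r=0$. Every query therefore closes within $k+1$ stages, and the final reference satisfies (1) at accuracy $\epsilon/2$. ∎

**Theorem 2 (Regret bound).** Under Assumptions 1 and 2, there is an absolute constant $C$ such that Algorithm 1 satisfies, for every $T\ge1$,
$$R_T\le(2kB)^C\sqrt{dT}\,\log(edT).$$
The algorithm uses only $\mathcal E$, $B$, $T$ and the observed responses.

*Proof.* The first phase is calibrated because $|f|\le1$. At most $T$ stages begin. By Lemmas 7 and 8, each fails with conditional probability at most $T^{-2}$, given that the earlier ones succeeded. Failures therefore contribute at most $2T\cdot T^{-1}=2$ to the expected regret.

Suppose no stage fails, so that every phase is calibrated. By Lemmas 3(c), 7 and 8, step 2 has regret $\lesssim dL^2/\epsilon$. By (2) at accuracy $\epsilon/2$, the query in step 3 has gap at most $\epsilon/2$. That step therefore also has regret $\lesssim dL^2/\epsilon$.

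The first phase costs $\lesssim\min\{dL^2,T\}\le L\sqrt{dT}$. A later phase with accuracy $\epsilon$ begins only after the previous step 3 has ended. This requires $dL^2/(4\epsilon^2)\le T$, and so $dL^2/\epsilon\le2L\sqrt{dT}$. Summing the geometric series over phases proves the bound. ∎

**Remark 1.** The proof uses only that the feedback errors are independent, centered and of variance at most one. Gaussianity of $\zeta$ is not used either.

### C. Complexity analysis

A phase with accuracy $\epsilon$ uses $\lesssim dL^2/\epsilon^2$ experiments. Its computation is far more expensive, because it enumerates the vertex queries and solves nonconvex feasibility problems over $\Theta$. We claim no polynomial running time, and we have not optimized the exponent $C$.

## V. Lower Bounds and Examples

We use a standard testing argument [12, Ch. 15]. Let $\mathbb P_0$ and $\mathbb P_a$ be the laws of the learner's record under a baseline model and an alternative $a$. The interventional rounds contribute
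$$\tfrac12\,\mathbb E_0\sum_t(f_a(z_t)-f_0(z_t))^2$$
to $\mathrm{KL}(\mathbb P_0\|\mathbb P_a)$. Let $T_a$ count the rounds spent in some set of queries, outside which every query has gap at least $h$ under $a$. Pinsker's inequality gives
$$\mathbb E_0T_a\le T/2\ \text{ and }\ \mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le\tfrac18\quad\Longrightarrow\quad R_T\ge hT/4\ \text{ under }a.\tag{9}$$

### A. A matching bound for every menu

**Theorem 3 (Lower bound).** Let $\mathcal E$ satisfy Assumption 1. Give the learner a topological order and $N\ge0$ observational samples of all variables. For every algorithm there is a model with $b=0$ and $\Omega=I$, satisfying Assumption 2 with $B=2$, on which
$$R_T\ge\frac{T}{24\sqrt{1+N+kT/d}}.$$

*Proof.* Put $h=\frac16(1+N+kT/d)^{-1/2}$, and first suppose $d\ge4k$.

*The models.* The baseline is the path $V_1\to\dots\to V_m\to Y$. Its last edge has weight $1/2$ and the others have weight $1$. Thus $A^0_{ij}=1$ for $i\le j\le m$ and $A^0_{iy}=1/2$. Every nonempty $S$ has $f_0(S,x)=x_{\max S}/2$.

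There is one alternative for each singleton and each pair in $\mathcal E$:
$$A^{\{i\}}=A^0+h\,e_ie_y^\top,\qquad A^{\{i,j\}}=A^0-2h\,e_ie_j^\top\quad(i<j).$$
These matrices are unit upper triangular. Hence $W^a=I-(A^a)^{-1}$ is acyclic in the same order.

Say that $S$ *activates* $\{i\}$ if $i\in S$, and that it activates $\{i,j\}$ if $i\in S$ and $j=\max S$. Let $i^-$ be the predecessor of $i$ in $S$, and omit terms involving $i^-$ if there is none. Since $A^0_{SS}(e_i-e_{i^-})=e_i$, substitution in $A_{SS}\tau^S=A_{Sy}$ gives
$$f_a(S,x)=f_0(S,x)+h(x_i-x_{i^-})\,\mathbf 1\{S\text{ activates }a\}.$$
The query $(a,\mathbf 1)$ has response $1/2+h$. Every query that does not activate $a$ therefore has gap at least $h$.

*Bounded means.* Clearly $|f_a|\le1/2+2h\le1$. Singleton alternatives leave the manipulable means in $[-1,1]$. For a pair, take $u$ as in the proof of Lemma 1 and put $s_l=\sum_{p\le l}u_p$. Then
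$$\mathbb EV_l=s_l-2hu_i\mathbf 1\{l=j\}.$$
The sequence $s_l$ changes only on $S$ and equals $x_l$ on $S\setminus\{j\}$. Hence $|u_i|\le2$, and all manipulable means are bounded by $1+4h\le2$.

*Information.* Multiply an observational sample by $(A^0)^{-\top}$. The result is $\zeta$ under the baseline and $\zeta+h'\zeta_iv$ under $a$. Here $|h'|\le2h$, and $v^\top$ is row $j$ of $I-W^0$, or row $y$ for a singleton. Since $v_i=0$ and $\|v\|_2^2\le2$, each sample contributes at most $4h^2$ to the divergence. Each activating round contributes at most $2h^2$, and other rounds contribute nothing.

A set activates at most $2k$ alternatives. Some $a$ therefore has $\mathbb E_0T_a\le2kT/d\le T/2$, where $T_a$ counts activating rounds. For this $a$, the divergence is at most $4h^2(N+kT/d)\le1/9$. Now apply (9).

*Small menus.* If $d<4k$, take the empty graph as the baseline and $Y=\pm hV_1+\zeta_y$ as the alternatives. Under the baseline, one of the two sets $\{1\in S,\ \pm x_1>0\}$ is played at most $T/2$ times in expectation. The divergence is at most $(T+N)h^2/2\le1/18$, and (9) applies again. ∎

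**Corollary 1 (Minimax rate).** For every subset-closed menu, $B\ge2$, $T\ge d$ and $0\le N\le T/d$,
$$\frac1{42}\sqrt{\frac{dT}{k}}\ \le\ \inf_{\text{algorithms}}\ \sup_{\text{models}}R_T\ \le\ (2kB)^C\sqrt{dT}\log(edT),$$
where the supremum is over models satisfying Assumption 2.

*Proof.* Combine Theorems 2 and 3, using $1+N+kT/d\le3kT/d$. ∎

For the menu of all sets of size at most $k$, with $k\ge2$, we have $d=m(m+1)/2$. The minimax regret is then $\tilde\Theta(m\sqrt T)$ whenever $T\ge d$ and both $k$ and $B$ are polylogarithmic in $mT$.

### B. Necessity of the assumptions

In both examples there are no observational data. The variables $U_l$ with $l\ge1$ are not manipulable, and centered disturbances are omitted from the equations.

**Example 1 (Polynomial dependence on $B$ is necessary).** Take all sets of size at most $k$, with $K=\binom{m-1}{k-1}\ge2$ and $B\ge4k$. On some model satisfying Assumption 2, any given algorithm has
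$$R_T\ge\frac{T}{32\sqrt{1+T/K+Tk^2/B^2}}.$$
This is of order $\min\{T,\sqrt{KT},B\sqrt T/k\}$.

*Proof.* Let $h=\frac14(1+T/K+Tk^2/B^2)^{-1/2}$. For $a=\{j_1,\dots,j_{k-1}\}\subseteq\{2,\dots,m\}$, set
$$U_0=V_1,\qquad V_{j_l}=\tfrac B2U_{l-1},\qquad U_l=U_{l-1}-\tfrac2BV_{j_l},\qquad Y=hU_{k-1}.$$
If $V_{j_l}$ is not fixed, then $\mathbb EU_l=0$. Otherwise $|\mathbb EU_l-\mathbb EU_{l-1}|\le2/B$. Thus $|\mathbb EU_l|\le2$, and Assumption 2 holds.

The set $a\cup\{1\}$ attains a response of at least $h$. All other sets have $|f|\le2hk/B\le h/2$. Under the baseline $f_0=0$, some set $a\cup\{1\}$ is played at most $T/K$ times in expectation. Its divergence is at most $2h^2T(1/K+k^2/B^2)\le1/8$. Apply (9) with gap $h/2$. ∎

**Example 2 (Pruning can change the regret exponent).** Let $T\ge2$, $n=\lceil\log_2T\rceil$ and $k=n+1$. There are a menu $\mathcal E'$ of $k$-element sets on $2n+1$ variables and a family of models with these properties.

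- Assumption 2 holds with $B=2k$ on the subset closure of $\mathcal E'$. Theorem 2 therefore gives regret $\sqrt T\log^{O(1)}(2T)$ on the closure.
- In each model, $\mathcal E'$ and its closure have the same optimal value.
- Every algorithm confined to $\mathcal E'$ has $R_T\ge T^{2/3}/(24k)$ on some model in the family.

*Proof.* The manipulable variables are $V_0$ and two gates $V_{l,1},V_{l,2}$ in each of $n$ layers. A set in $\mathcal E'$ consists of $V_0$ and one gate per layer. Put $h=T^{-1/3}/(6k)$. Since $k\le3T^{1/3}$, we have $h\le1/(2k^2)$.

Write $I_{l,s}=V_{l,s}-V_0+U_{l-1}$. For $a\in\{1,2\}^n$, set
$$U_0=V_0,\qquad V_{l,s}=V_0-U_{l-1},\qquad U_l=I_{l,a_l},$$
$$Y=hU_n+\frac1{2k}\Big[V_0+\sum_{l=1}^n(V_0+I_{l,1}+I_{l,2}-U_{l-1})\Big].$$
The family also contains a baseline, obtained by replacing $h$ with $0$ in any one of these models.

Consider a query in the closure. Let $x_0=\mathbb EV_0$ and $u_l=\mathbb EU_l$. If gate $a_l$ is fixed at $x_l$, then $u_l=u_{l-1}+x_l-x_0$. Otherwise $u_l=0$. Hence $|u_l|\le2k-1$ and $u_n\le1+k(1-x_0)$.

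The $l$th summand has mean $x_l$ if a gate of that layer is fixed at $x_l$. Otherwise its mean is $x_0-u_{l-1}$. In the latter case, group it with the maximal run of immediately preceding layers in which the gate selected by $a$ is fixed. The group sums to $x_0$ times its size, less $x_0$ if it starts at layer $1$.

The bracket's mean is thus a sum of at most $k$ numbers in $[-1,1]$, one of which is $x_0$. This proves Assumption 2 and the bound $f_a\le1/2+h$. The set $S_a\in\mathcal E'$ selected by $a$ attains that value at $x=\mathbf 1$. The same argument covers the baseline.

On $\mathcal E'$ we have $f_a=f_0+hu_n$, and the baseline gap is
$$\Delta_0=\frac1{2k}\sum_{l=0}^n(1-x_l).$$
For $S\ne S_a$, $u_n$ is a sum of differences $x_l-x_0$, so $|u_n|\le2k^2\Delta_0$. These queries therefore satisfy $f_a\le1/2$ and $u_n^2\le4k^3\Delta_0$.

Under the baseline, some $S_a$ is played at most once in expectation. For this $a$ the divergence is at most $2k^2h^2+2k^3h^2R_T^0$, where $R_T^0$ is the baseline regret. If $R_T^0>T^{2/3}/k$, we are done. Otherwise the divergence is at most $1/9$, and (9) finishes the proof. ∎

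The exploration-set term in [1] charges a restricted menu only for lost optimal value. Example 2 shows that a restriction can also remove the cheap experiments on which transfer depends.

## VI. Conclusion

For acyclic linear models with bounded means and target-only feedback, the minimax regret of a subset-closed menu is governed by its singletons and pairs. For $T\ge d$ it is $\sqrt{dT}$, up to a logarithm and a polynomial in $k$ and $B$. On these menus, the causal-estimation term of graph-coupled CBO can be removed, together with the need for a known graph and identifiable effects. Three questions remain open: the best power of $k$, whether the rate can be attained efficiently given an optimization oracle, and whether $d$ can be replaced by the causal rank of [1] when a sparse graph is known.
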